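# A Short Proof of Corrected Exploration Bounds in Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Constrained Reinforcement Learning (ICRL) asks which cost functions explain an expert's behavior. Yue, Li and Liu state a sample complexity theorem for two exploration algorithms, BEAR and PCSE, that estimate the set of these costs. We show that the theorem is false as printed, so it cannot be proved at full strength, and we give a short proof of a corrected version. One observation handles both algorithms: up to a factor of two, their reported accuracy is determined by the number of visits to the least-sampled state-action pair. For the bounded cost set used in the original analysis, the printed bound holds per pair under hard constraints. Under soft constraints it holds with a wider confidence radius, at the price of a factor equal to the number of states. A reachability condition then bounds the total interaction. Small examples show why corrections are needed.

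## 1 Introduction

Constrained Reinforcement Learning (CRL) maximizes reward within a budget on cost. When the cost is unknown, Inverse Constrained Reinforcement Learning (ICRL) infers it from an expert (Malik et al., 2021). Many costs explain the same behavior, so Yue et al. (2025a), henceforth YLL, estimate a whole set of them while exploring the environment. Their main result (Theorems 5.5 and 5.6) bounds the number of samples that their algorithms BEAR and PCSE need.

However, that result does not hold as printed. Its sample bound depends only logarithmically on the number of state-action pairs, although every pair must be visited. Its target set is also discontinuous in the dynamics. **This paper therefore proves a corrected theorem, not the printed one.** We make three corrections:

1. The target is the bounded cost set with which YLL's proofs work, in place of the minimal set in their definition.
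2. Under soft constraints, the confidence radius is made uniform over shaping functions.
3. The printed bound counts samples per pair. To bound the total interaction, we assume reachability and remove a cap from the exploration reward.

The proof has three lemmas and uses only the inequalities of Hoeffding and Ville. Two observations keep it short. First, the reward advantage vanishes on expert actions, so the error in the estimated expert policy has no effect. One contraction inequality then replaces YLL's three simulation and mismatch lemmas. Second, both stopping rules measure the smallest visit count. This removes their six lemmas on PCSE's candidate policies. Pseudo-counts and the Lambert function are also unnecessary.

## 2 Related Work

This section credits the work closest to ours and the ideas we borrow.

**Feasible Sets in Inverse Reinforcement Learning.** Metelli et al. (2021) compared true and estimated feasible rewards by matching their parameters, and Lindner et al. (2022) extended this approach to exploration along trajectories. Metelli et al. (2023) rescaled the matched reward to keep it bounded, and noted that only the support of the expert policy matters. They also exhibited discontinuous feasible sets and proved a lower bound quadratic in the number of states. Poiani et al. (2024) gave a discounted version of that bound. Zhao et al. (2023) made a bounded parameter set part of the learning target. Our Lemma 4.2 and Propositions 6.2 and 6.3 adapt these ideas to costs.

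**Sample Complexity of ICRL.** The algorithms, the cost representation and the idea of shifting before rescaling are YLL's. Yue et al. (2025b) compared the sample complexities of two constraint inference solvers. We know of no other proof or correction of the BEAR and PCSE theorems.

**Exploration and Coverage.** Al-Marjani et al. (2023) showed that the cost of meeting prescribed visit counts is governed by reachability, and nearly attained it with a different algorithm. We use four standard devices: the simulation argument (Kearns and Singh, 2002), a union bound over subsets of states (Weissman et al., 2003), summation of inverse square roots of counts (Jaksch et al., 2010), and an exponential supermartingale for visits (Dann et al., 2017).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the supremum norm and $x^+=\max\{1,x\}$. Products and inequalities of functions are pointwise.

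**Constrained Markov Decision Process.** There are $S$ states and $A$ actions, a transition kernel $P$, an initial distribution $\mu_0$ and a discount $\gamma\in(0,1)$. The known reward $r$ takes values in $[0,R]$, and costs take values in $[0,C]$. Policies are stationary. A policy is *safe* if its expected discounted cost is at most a budget $\tau$. It is *optimal* if it maximizes the expected discounted reward among safe policies. The constraint is *hard* if $\tau=0$ and *soft* if $\tau>0$.

**Value and advantage functions.** We use the operators
$$(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s'),\qquad (Ef)(s,a)=f(s),\qquad (\pi g)(s)=\sum_a\pi(a|s)g(s,a).$$
Let $Q^{c,\pi}$ be the action-value function of $\pi$ for a cost $c$ under $P$, and let $V^{c,\pi}=\pi Q^{c,\pi}$. The occupancy measure is $\rho^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi_{\mu_0}(s_t=s,a_t=a)$. For the expert $\pi^E$ and the reward $r$, we write simply $Q$, $V$ and $A^r=Q-EV$.

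**Assumption 3.1.** The expert is optimal for some cost. Under a hard constraint, this holds from every starting state. Under a soft constraint, the expert is deterministic.

This is YLL's Assumption 4.3, with "every starting state" made explicit because their proofs use it.

## 4 Learning Bounded Cost Sets

This section specifies the target set and bounds the error of its estimate. All proofs are in Appendix A.

### 4.1 Two Feasible Cost Sets

**Definition 4.1 (Cost Sets).** Among the costs for which $\pi^E$ is optimal, the *minimal set* $\mathcal C^{\min}$ consists of those with the fewest pairs satisfying $Q^{c,\pi^E}(s,a)>V^{c,\pi^E}(s)$. For $Z>0$, the *bounded set* $\mathcal C^Z$ consists of all $c$ with $0\le c\le C$ of the form
$$c=A^r\zeta+(E-\gamma P)W,\qquad 0\le\zeta\le Z,\quad 0\le W\le \frac{C}{1-\gamma},\tag{1}$$
where $W=0$ under a hard constraint.

The minimal set is YLL's Definition 4.2. Their Lemma 4.5 identifies it with (1) for $Z=C/\|A^r\|$, and their analysis uses (1) from then on. The two sets can differ (Section 6.2), so we do not use that lemma. We allow $\zeta$ to vanish, as it must where $W=0$ and $A^r<0$. The number $Z$ is an input to the algorithms, and our results hold for every $Z$.

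### 4.2 Estimates and Confidence Radii

A sample at $(s,a)$ consists of a next state drawn from $P(\cdot|s,a)$ and an expert action drawn from $\pi^E(\cdot|s)$. Let $\widehat P$ and $\widehat\pi$ be the empirical frequencies. Substituting them for $P$ and $\pi^E$, with the same $Z$, defines $\widehat Q$, $\widehat V$, $\widehat A^r$ and $\widehat{\mathcal C}^Z$.

Set $G=1$ under a hard constraint and $G=2^S$ under a soft one. Define
$$\ell(x)=\log\frac{36\,SA\,G\,(x^+)^2}{\delta},\qquad b(x)=\sqrt{\frac{\ell(x)}{2x^+}},$$
$$\varphi(x)=\frac{2Cx}{C+x},\qquad \sigma=\frac{\gamma\big((3+\gamma)RZ+(1-\gamma)C\big)}{(1-\gamma)^2},$$
where $\delta\in(0,1)$. Since $\ell>2$, the function $b$ is nonincreasing. With $G=1$ and $Z=C/\|A^r\|$, these are exactly YLL's quantities.

### 4.3 Error Propagation

**Lemma 4.2 (Error Propagation).** Under Assumption 3.1 and any sampling rule, the following holds with probability at least $1-\delta/2$, simultaneously for all $m\ge1$. Suppose the estimates use, at each pair, an initial segment of at least $m$ of its samples. Then every element of either $\mathcal C^Z$ or $\widehat{\mathcal C}^Z$ is within distance $\min\{\varphi(\sigma b(m)),C\}$ of an element of the other.

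Intuitively, we keep the parameters $(\zeta,W)$, change the dynamics, and move the result back into $[0,C]$. Accuracy is measured as in YLL's Definition 4.9, where we take the maximum over the unquantified first action.

**Definition 4.3 (Correctness).** For an initial state $s_0$, let $d_\pi(c,\widehat c)=\max_a|Q^{c,\pi}(s_0,a)-Q^{\widehat c,\pi}(s_0,a)|$. A set $\widehat{\mathcal C}$ is *$\varepsilon$-correct* for $\mathcal C$ if
$$\inf_{\widehat c\in\widehat{\mathcal C}}\ \sup_{\pi\in\Pi^*(c)}d_\pi(c,\widehat c)\le\varepsilon\quad\forall c\in\mathcal C,\qquad \inf_{c\in\mathcal C}\ \sup_{\pi\in\widehat\Pi^*(\widehat c)}d_\pi(c,\widehat c)\le\varepsilon\quad\forall\widehat c\in\widehat{\mathcal C}.$$
Here $\Pi^*(c)$ and $\widehat\Pi^*(\widehat c)$ are the optimal policies under $(P,c)$ and $(\widehat P,\widehat c)$.

## 5 Exploration for ICRL

In this section, we analyze both algorithms together. Let $N_k(s,a)$ count the samples at $(s,a)$ after $k$ iterations, and put
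$$m_k=\min_{s,a}N_k(s,a),\qquad b_k=b(N_k),\qquad \beta_k=b(m_k)=\max_{s,a}b_k(s,a),$$
$$u_k=\varphi\big(\sigma(b_k+\beta_k)\big),\qquad w_k=\min\{u_k,C\}.$$
The function $w_k$ is the width that YLL denote by $\mathcal C_k$.

> **Algorithm 1** (BEAR and PCSE, after YLL). For $k=0,1,\dots$:
>
> 1. Choose $\pi_k\in\Pi_k$ maximizing $\langle\rho^\pi,w_k\rangle$.
> 2. Run $\pi_k$ from $\mu_0$ for $n_e$ episodes of length $H$, collecting $L=n_eH$ samples.
> 3. Update the estimates and the accuracy $\varepsilon_{k+1}$. Stop if $\varepsilon_{k+1}\le\varepsilon$.

In BEAR, $\Pi_k$ contains all policies and $(1-\gamma)\varepsilon_k=\max w_k$. In PCSE, $\Pi_k$ is a data-dependent candidate set, and $(1-\gamma)\varepsilon_k$ is an occupancy-weighted average of $w_k$, or a supremum of such averages. (YLL's two formulas for it differ by an index and a matrix inverse. We use the current index and keep the inverse.) The only property of the accuracies that we need is
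$$\min w_k\le(1-\gamma)\varepsilon_k\le\max w_k.\tag{2}$$

**The printed claim.** Define the function
$$B(x)=\frac{\sigma^2\big(2C-(1-\gamma)x\big)^2}{(1-\gamma)^2x^2C^2},$$
which decreases on $(0,C/(1-\gamma)]$. YLL's Theorem 5.5 asserts that if BEAR stops at iteration $K$, then with probability at least $1-\delta$ it is correct and has used $\widetilde O(B(\varepsilon_K))$ samples. Their bound has $\max\{\sigma,\sqrt2C\}$ in place of $\sigma$.

Their Theorem 5.6 asserts, for PCSE, the minimum of this bound and a second term. That term is divided by $\min_{s,a}(Q^{c,*}(s,a)-V^{c,*}(s))^2$, where the star denotes cost minimization. This quantity is zero, as a minimizing action shows. The second term is therefore infinite, and the two theorems assert the same bound.

### 5.1 Accuracy via the Smallest Count

**Lemma 5.1 (Smallest Count).** Let $k\ge1$ and $B=B(\varepsilon_k)$. Then $\beta_k^{-2}\le4B$ and $m_k\le4B\,\ell(8B)$. If $\varepsilon_k<C/(1-\gamma)$ and $B\ge1$, then also $m_k>B$.

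Intuitively, every entry of $w_k$ contains the largest radius $\beta_k$, so averages of $w_k$ are comparable to its maximum. The printed expression thus describes one pair, the least-sampled one. In the nontrivial range, both algorithms draw more than $SAB$ samples, and no gap-dependent term can lower this number.

### 5.2 Interaction via Reachability

**Assumption 5.2.** Step 1 uses $u_k$ in place of $w_k$. There is $p>0$ with $\gamma^H\le p/4$ such that, at every iteration, some $\pi\in\Pi_k$ has $\rho^\pi(s,a)\ge p$ at a least-sampled pair.

For BEAR, one may take $p=\min_{s,a}\max_\pi\rho^\pi(s,a)$ when this is positive and the episodes are long enough. The rewards $u_k$ and $w_k$ agree once $2\sigma\beta_k\le C$, so removing the cap affects only the initial phase.

**Lemma 5.3 (Total Interaction).** Under Assumption 5.2, let $q=p/(4(1-\gamma)H)$. With probability at least $1-\delta/2$, at every iteration $K\ge1$ of the run, $n=KL$ and $B=B(\varepsilon_K)$ satisfy
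$$n\le\frac{256\,SAB}{q^2}\,\ell\!\left(\frac{512\,SAB}{q^2}\right)+\frac{4L}{q}\left(SA+\log\frac2\delta\right).\tag{3}$$

Since $B(\varepsilon_K)\le B(\varepsilon)$ before the algorithm stops, (3) also forces it to stop.

**Sample Complexity.** Combining the three lemmas gives the main result.

**Theorem 5.4 (Sample Complexity of BEAR and PCSE).** Under Assumption 3.1, the following holds for either algorithm with probability at least $1-\delta$. Suppose it stops at iteration $K$ with $m_K\ge1$, and let $B=B(\varepsilon_K)$.

- **(a)** The set $\widehat{\mathcal C}^Z$ is $\varepsilon_K$-correct for $\mathcal C^Z$.
- **(b)** So is the set computed from only the first $m_K$ samples at each pair. These number at most $4SAB\,\ell(8B)$, which is $\widetilde O(SAB)$ under a hard constraint and $\widetilde O(S^2AB)$ under a soft one.
- **(c)** If Assumption 5.2 holds, the total number of samples drawn satisfies (3).

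Under hard constraints, (a) and (b) apply to YLL's algorithms with their original constants. For $H=\lceil\log(4/p)/(1-\gamma)\rceil$, the first term of (3) is the bound in (b) times $\widetilde O(p^{-2})$.

The proviso $m_K\ge1$ only says that the estimates are defined. By Lemma 5.1, it is automatic when $\varepsilon_K<C/(1-\gamma)$ and $B\ge1$. For YLL's $Z$ and $\gamma\ge1/5$ we always have $B\ge1$, because $\sigma\ge\gamma(4+\gamma)C/(1-\gamma)\ge C$.

A larger $Z$ recovers the original target under hard constraints.

**Corollary 5.5 (Minimal Set).** Suppose the constraint is hard, the expert visits every state with positive probability, and $ZA^r\ge C$ wherever $A^r>0$. Then the sets in (a) and (b) are also $\varepsilon_K$-correct for $\mathcal C^{\min}$.

## 6 Evaluation on Counterexamples

We now test the printed claim. Every example has $R=C=\|A^r\|=Z=1$, two actions $e$ and $f$, and an expert who always plays $e$. The initial state $s_0$ is fixed, all transition probabilities are positive, and $H\ge2$. Appendix A.6 shows that BEAR, with a valid tie-breaking rule, stops almost surely in these examples. The failures below are therefore not vacuous.

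### 6.1 Evaluation of the Sample Bound

Let $\gamma=1/2$, and let every pair have the same next-state distribution $\nu$. Let $r$ be the indicator of one pair $(s_1,f)$ with $s_1\ne s_0$. Then $A^r=r$ and $\sigma=8$. Assumption 3.1 holds with the hard cost $r$. It also holds with the soft cost $(3+r)/4$ and $\tau=3/2$.

**Proposition 6.1 (Missing Factors).** Take the hard constraint and $\varepsilon=1/2$, and fix $\delta$ and $L$. Whenever either algorithm stops, $B(\varepsilon_K)=O(\log S)$ uniformly in $\nu$. However:

1. It has then drawn at least $2S$ samples.
2. With probability at least $1/2$, it does not stop within $1/(2\nu(s_1))$ samples.
3. With the capped reward $w_k$, valid choices in Step 1 make BEAR's sample count arbitrarily large.

The first item refutes the printed bound. The second and third show that restoring the factor $SA$ is not enough to bound the total interaction.

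### 6.2 Evaluation of the Correctness Claim

Take states $s_0=0$ and $1$, a hard constraint and $\gamma=1/5$. Let $r$ be the indicator of $(1,e)$. Each pair moves to state $1$ with probability $1/2$, except that $P(1|0,f)=1/2+\theta$ for some $\theta\in[0,1/2)$. Then $A^r(0,f)=\gamma\theta$ and $A^r(1,f)=-1$, so $\sigma$ does not depend on $\theta$. Assumption 3.1 holds with the cost $\mathbf 1_{(0,f)}$.

**Proposition 6.2 (Instability of the Minimal Set).** Let $\delta<1/2$. Consider any learner that stops almost surely and sees $\theta$ only through its samples. For some $\theta$, with probability greater than $\delta$, the minimal set of its estimated problem is not $\frac14$-correct for $\mathcal C^{\min}$. The same holds for BEAR with $\varepsilon=1/4$ and a valid tie-breaking rule.

The last example shows why $G=1$ does not suffice under soft constraints, even for the bounded set.

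**Proposition 6.3 (Uniformity over Shaping Functions).** In the example of Section 6.1, take the soft constraint, uniform $\nu$ and $S=m^3$. Draw $m$ samples at each pair. With $G=1$, any accuracy satisfying (2) tends to $0$ as $m\to\infty$. Yet with probability at least $1-1/m$, the set $\widehat{\mathcal C}^Z$ is not $\varepsilon$-correct for $\mathcal C^Z$ for any $\varepsilon<1/6$.

## 7 Conclusions

**Summary.** The expression in YLL's theorem describes the smallest visit count at termination. Once this is recognized, one perturbation bound proves both algorithms correct for the bounded cost set, and one counting argument bounds their interaction.

**Limitations and Future Work.** Under soft constraints, we prove nothing about the minimal set. Part (c) treats Step 1 as exact, as in YLL's pseudocode, and does not count samples that a solver might spend on it. For PCSE, Assumption 5.2 is a condition on the candidate sets that we do not derive from their definition. Some dependence on $p$ is unavoidable for these stopping rules, but we do not claim that $p^{-2}$ is sharp.

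## References

Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. Active coverage for PAC reinforcement learning. *COLT*, 2023.

Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Lindner, D., Krause, A., and Ramponi, G. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.

Malik, S., Anwar, U., Aghasi, A., and Ahmed, A. Inverse constrained reinforcement learning. *ICML*, 2021.

Metelli, A. M., Ramponi, G., Concetti, A., and Restelli, M. Provably efficient learning of transferable rewards. *ICML*, 2021.

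Metelli, A. M., Lazzati, F., and Restelli, M. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.

Poiani, R., Curti, G., Metelli, A. M., and Restelli, M. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Labs, 2003.

Yue, B., Li, J., and Liu, G. Provably efficient exploration in inverse constrained reinforcement learning. *ICML*, 2025a. arXiv:2409.15963.

Yue, B., Wang, S., Gaurav, A., Li, J., Poupart, P., and Liu, G. Understanding constraint inference in safety-critical inverse reinforcement learning. *ICLR*, 2025b.

Zhao, L., Wang, M., and Bai, Y. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. arXiv:2312.00054, 2023.

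## Appendix A: Proofs of Theoretical Results

Sections A.1–A.4 form the complete proof of the main theorem. We use two classical inequalities.

- **Hoeffding (1963).** The mean of $j$ independent, identically distributed variables in $[0,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-2jt^2}$.
- **Ville (1939).** A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### A.1 Proof of Lemma 4.2

**Concentration.** Draw in advance an independent sequence of next states for each pair, and reveal one term per visit. Under a hard constraint, take the single test function $(1-\gamma)V/R$. Under a soft constraint, take the $2^S$ indicators of sets of states.

For a given pair and test function, the mean of the first $j$ terms errs by more than $b(j)$ with probability at most $\delta/(18SAGj^2)$. These probabilities sum to less than $\delta/2$, and we assume that none of these events occurs. Every $[0,1]$-valued function is a convex combination of indicators. Hence, with $\beta=b(m)$,
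$$\|(P-\widehat P)V\|\le\frac{R\beta}{1-\gamma},\qquad \|(P-\widehat P)W\|\le\frac{C\beta}{1-\gamma}$$
for every $W$ allowed in (1).

**Advantages.** The function $A^r$ vanishes on expert actions. This is immediate for a deterministic expert. Under a hard constraint, expert actions have zero cost, so every policy that uses only them is safe. If such an action had $A^r(s,a)>0$, always choosing it at $s$ would improve the value at $s$. Thus $A^r\le0$ on expert actions, and $\pi^EA^r=0$ forces equality.

Since $\widehat\pi$ uses only expert actions, $V=\widehat\pi Q$. Also $\widehat V=\widehat\pi\widehat Q$, so
$$\|V-\widehat V\|\le\|Q-\widehat Q\|\le\gamma\|(P-\widehat P)V\|+\gamma\|V-\widehat V\|.$$
The first two norms are therefore at most $\gamma R\beta/(1-\gamma)^2$, and $\|A^r-\widehat A^r\|$ is at most twice this.

**Costs.** For parameters $(\zeta,W)$ as in (1), let $c=A^r\zeta+(E-\gamma P)W$ and $\widetilde c=\widehat A^r\zeta+(E-\gamma\widehat P)W$. Then
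$$\|c-\widetilde c\|\le\left(\frac{2\gamma RZ}{(1-\gamma)^2}+\frac{\gamma C}{1-\gamma}\right)\beta\le\sigma\beta=:\chi.$$
Suppose $c\in\mathcal C^Z$.

Under a hard constraint, let $\widehat c$ be $\widetilde c$ clipped to $[0,C]$. Clipping multiplies each entry of $\zeta$ by a number in $[0,1]$, so $\widehat c\in\widehat{\mathcal C}^Z$. Moreover, $\|c-\widehat c\|\le\min\{\chi,C\}\le\min\{\varphi(\chi),C\}$.

Under a soft constraint, let $\lambda=C/(C+2\chi)$ and $\widehat c=\lambda(\widetilde c+\chi)$, which takes values in $[0,C]$. Its parameters $\lambda\zeta$ and $\lambda(W+\chi/(1-\gamma))$ satisfy the bounds in (1), so $\widehat c\in\widehat{\mathcal C}^Z$. Moreover,
$$|\widehat c-c|=\lambda\,\big|\widetilde c-c+\chi(1-2c/C)\big|\le2\lambda\chi\le\min\{\varphi(\chi),C\}.$$

Exchanging the roles of $c$ and $\widetilde c$ gives the other direction. ∎

### A.2 Proof of Lemma 5.1

For $x,y>0$, we have $\ell(x)-\ell(4y)\le2\log\big((x/(4y))^+\big)\le x/(2y)$. Consequently,
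$$x\le y\,\ell(x)\quad\Longrightarrow\quad x\le2y\,\ell(4y).\tag{4}$$

Let $\eta=(1-\gamma)\varepsilon_k\le C$. Since $0<b_k\le\beta_k$, inequality (2) gives
$$\min\{\varphi(\sigma\beta_k),C\}\le\eta\le\varphi(2\sigma\beta_k).\tag{5}$$
The function $\varphi$ is increasing, and $\varphi^{-1}(\eta)=C\eta/(2C-\eta)=\sigma/\sqrt B$. The right inequality in (5) therefore gives $\beta_k^{-2}\le4B$. Thus $m_k^+=\ell(m_k^+)/(2\beta_k^2)\le2B\,\ell(m_k^+)$, and (4) gives the upper bound on $m_k$.

If $\eta<C$, the left inequality gives $\beta_k^{-2}\ge B$. Since $\ell>2$, we get $m_k^+>B$. When $B\ge1$, this means $m_k>B$. ∎

### A.3 Proof of Lemma 5.3

Let $X_k\in[0,1]$ be the average of $b_k/\beta_k$ over the $L$ samples collected with $\pi_k$. We bound $\sum_{k<K}X_k$ from both sides.

**Lower bound.** Maximizing $\langle\rho^\pi,u_k\rangle$ is the same as maximizing $\langle\rho^\pi,h\rangle$, where
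$$h=\frac{u_k-\varphi(\sigma\beta_k)}{\varphi(2\sigma\beta_k)-\varphi(\sigma\beta_k)}=\frac{b_k}{\beta_k}\cdot\frac{C+2\sigma\beta_k}{C+\sigma\beta_k+\sigma b_k}.$$
We have $0\le h\le2b_k/\beta_k$, and $h=1$ at every least-sampled pair. Hence
$$\frac p2\le\Big\langle\rho^{\pi_k},\frac{b_k}{\beta_k}\Big\rangle\le(1-\gamma)H\,\mathbb E[X_k\mid\text{past}]+\gamma^H,$$
so $\mathbb E[X_k\mid\text{past}]\ge q$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(qK/2-\sum_{k<K}X_k)$, frozen at termination, is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_{k<K}X_k\ge\frac{qK}2-\log\frac2\delta$$
throughout the run.

**Upper bound.** The first $L$ samples at each pair contribute at most $SAL$ in total to $L\sum_{k<K}X_k$. For $j>L$, the $j$th sample at a pair is drawn in an iteration with $N_k(s,a)\ge j-L$ and $\beta_k\ge\beta_K$. By Lemma 5.1, it contributes at most
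$$\frac{b(j-L)}{\beta_K}\le\sqrt{\frac{2B\,\ell(n)}{j-L}}.$$
Now use $\sum_{i\le N}i^{-1/2}\le2\sqrt N$ and $\sum_{s,a}\sqrt{N_K(s,a)}\le\sqrt{SAn}$. Together with the lower bound, these give
$$\frac{qn}2\le L\Big(SA+\log\frac2\delta\Big)+\sqrt{8SAB\,n\,\ell(n)}.$$
One term on the right is at least $qn/4$. So either $n\le4L(SA+\log(2/\delta))/q$ or $n\le128SAB\,\ell(n)/q^2$. Applying (4) in the second case proves (3). ∎

### A.4 Proof of Theorem 5.4

Apply Lemma 4.2 with $m=m_K$, either to all the samples or to the first $m_K$ at each pair. By (5), every cost in either set has a partner in the other with $\|c-\widehat c\|\le(1-\gamma)\varepsilon_K$. For every policy $\pi$,
$$\|Q^{c,\pi}-Q^{\widehat c,\pi}\|\le\frac{\|c-\widehat c\|}{1-\gamma}\le\varepsilon_K.$$
This proves correctness in (a) and (b). Lemma 5.1 gives the count in (b), and Lemma 5.3 gives (c). The failure probabilities sum to at most $\delta$. ∎

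### A.5 Proof of Corollary 5.5

Suppose $\pi^E$ is optimal for $c$. The expert is safe and visits every state, so $c$ vanishes on expert actions. Thus $V^{c,\pi^E}=0$ and $Q^{c,\pi^E}=c$. If $A^r(s,a)>0$ and $c(s,a)=0$, switching to $a$ at $s$ is safe and strictly better. Hence $\{c>0\}\supseteq\{A^r>0\}$.

Conversely, suppose these two sets are equal. The expert is then safe, since $A^r$ vanishes on its actions. A safe policy $\pi$ visits only pairs with $A^r\le0$. By telescoping, its return minus the expert's is $\langle\rho^\pi,A^r\rangle/(1-\gamma)\le0$. Therefore
$$\mathcal C^{\min}=\big\{c:\ 0\le c\le C,\ \{c>0\}=\{A^r>0\}\big\}.\tag{6}$$
By the condition on $Z$, the set $\mathcal C^Z$ consists of all costs that vanish where $A^r\le0$. This is the closure of (6), so the bounds in A.4 give both conditions of Definition 4.3 for $\mathcal C^{\min}$. ∎

### A.6 Termination of BEAR in the Examples

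Let BEAR play the uniform policy when $w_k$ is constant, and any deterministic maximizer otherwise. Consider a run that never stops. By Lemma 5.1, $m_k$ is bounded. So the set $F$ of pairs sampled finitely often is nonempty, and $\beta_k$ eventually equals a constant $\beta$.

If $\sigma\beta\ge C$, then eventually $w_k\equiv C$ and the uniform policy is played. Otherwise, $w_k$ tends to a limit that equals $\varphi(\sigma\beta)$ off $F$ and is strictly larger on $F$. Every policy visits every state with positive probability, so for large $k$ each deterministic maximizer uses a pair in $F$.

In both cases, every late episode hits $F$ at its second step with conditional probability bounded away from zero. The conditional Borel–Cantelli lemma, applied to each of the finitely many possible sets $F$, shows that such runs have probability zero. ∎

### A.7 Proof of Proposition 6.1

Here $B(\varepsilon_K)\ge64$ and $\varepsilon_K<C/(1-\gamma)$. Either $K=1$ or $\varepsilon_{K-1}>\varepsilon$, so Lemma 5.1 gives
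$$B(\varepsilon_K)<m_K\le m_{K-1}+L\le4B(\varepsilon)\,\ell(8B(\varepsilon))+L=O(\log S).$$
In particular $m_K\ge1$, which proves the first item.

Each sample is taken at $s_1$ with probability at most $\nu(s_1)$, and stopping requires such a sample. A union bound proves the second item.

While $(s_1,f)$ is unsampled, $\sigma\beta_k>1$, so $w_k\equiv1$ and $\pi^E$ is a maximizer. BEAR may play it for any number of iterations before following A.6. This proves the third item. ∎

### A.8 Proof of Proposition 6.2

Identity (6) does not involve $Z$. It gives $\mathcal C^{\min}=\{0\}$ for $\theta=0$, and $\mathbf 1_{(0,f)}\in\mathcal C^{\min}$ for $\theta>0$. Let $\mathcal E$ be the event that the output contains a cost with $\widehat c(0,f)>1/4$. For every policy,
$$\widehat c(0,f)\le Q^{\widehat c,\pi}(0,f)\le\widehat c(0,f)+\tfrac14.$$
For $\theta=0$, the event $\mathcal E$ violates the second condition of $\frac14$-correctness. For $\theta>0$, its complement violates the first.

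We are done if $\Pr_0(\mathcal E)>\delta$. Otherwise, there is a finite $T$ such that, at $\theta=0$, the learner stops within $T$ samples and avoids $\mathcal E$ with probability greater than $1/2$. The first $T$ samples under $0$ and under $\theta$ can be coupled to agree with probability at least $1-T\theta$. For small $\theta>0$, the learner therefore fails with probability greater than $1/2$.

BEAR also sees $\theta$ through Step 1. For given counts, the values of the finitely many deterministic policies are rational functions of $\theta$, continuous at $0$. So one of these policies is a maximizer for all sufficiently small $\theta\ge0$. In A.6, let BEAR prefer this policy among the deterministic maximizers. Only finitely many count vectors occur within $T$ samples, so the coupling still applies for small $\theta$. ∎

### A.9 Proof of Proposition 6.3

With $G=1$, inequality (5) bounds the accuracy by $64\sqrt{\log(72m^5/\delta)/(2m)}$, which tends to $0$.

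Let $U$ be the set of observed successors of $(s_0,e)$. With probability at least $1-m^2/S=1-1/m$, no observed successor of $(s_0,f)$ lies in $U$. Set $W=\frac23(1+\mathbf 1_U)$ and $\widehat c=(E-\frac12\widehat P)W$. Then $0\le\widehat c\le1$, so $\widehat c\in\widehat{\mathcal C}^Z$. Under $\widehat P$, every policy has cost $W(s_0)<\tau$, so an optimal policy exists. Moreover, $\widehat c(s_0,f)-\widehat c(s_0,e)=1/3$.

The two actions at $s_0$ have the same true transitions and zero advantage. Hence every $c\in\mathcal C^Z$ has $c(s_0,e)=c(s_0,f)$. For every policy $\pi$, the two values $Q^{c,\pi}(s_0,\cdot)$ are then equal, while the two values $Q^{\widehat c,\pi}(s_0,\cdot)$ differ by $1/3$. Thus $d_\pi(c,\widehat c)\ge1/6$. ∎
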